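# Error-In-Variables System Identification with Independent Sensors and Arbitrarily Colored Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how to learn a stable linear system with $n$ states and $m$ inputs from $T$ noisy state measurements. The observation noise is subGaussian and independent across sensors, but its correlation in time is arbitrary and unknown, so delayed instruments are invalid. We give a polynomial-time estimator with error of order $\sqrt{(m+n)/T}$, which is optimal even without observation noise. It needs a nonsingular state covariance and one structural condition: over some window and after some weighting, each sensor carries less than half of the energy of every free response of the system and of its time reversal. The threshold $1/2$ is sharp. For reversible autonomous systems with distinct eigenvalues, the condition is equivalent to identifiability. For well-conditioned systems with a spread-out spectrum, it holds with dimension-free constants if the network is homogeneous or the sensors are randomly oriented. Without independence across sensors, inputs of bounded power require $e^{\Omega(n/m)}$ samples.

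## I. Introduction

Models of neural circuits, power grids and other large dynamical systems are fitted to recordings from many sensors. Each sensor adds its own error, and drift, filtering and interference give that error a memory. A system identification (SYSID) algorithm must separate the dynamics of the plant from the dynamics of its sensors.

When the states of a linear system are measured exactly, least-squares attains the optimal error $\tilde O(\sqrt{(m+n)/T})$ [2], [3]. For partially observed systems, Ho-Kalman-based algorithms recover a model from estimated Markov parameters, at a higher cost [4]. Zhang, Zhang, Liu and Li [1] studied the intermediate error-in-variables (EIV) model
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad \hat x_t=x_t+\eta_t .\tag{1}$$
They showed that an instrumental variable (IV) estimator attains the noise-free rate if $A$ is invertible, and that a bias compensation (BC) estimator does so if the noise covariance is known.

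Both estimators need $\eta_t$ to be white. Regression on past inputs tolerates colored noise [5], but it becomes ill-conditioned when $n/m$ is large [6]. Classical EIV theory [7] treats colored noise under the assumption that different channels have independent errors. With two channels the model is then not identifiable in general [8]. With more channels there are structural and identifiability results [9], [10], but they give no sample complexity. Network IV methods [11] use other sensors as instruments, which requires sensors that are absent from the regression. In (1) every sensor is a regressor.

In this paper we show that independence across sensors can replace whiteness in time with no loss in rate. Throughout, the system is stable and its state covariance is nonsingular.

1. **Optimal rate (Theorem 1).** Suppose that each sensor carries at most a fraction $\mu<1/2$ of the weighted energy of every free response, forward and backward in time. Then a polynomial-time estimator has error $O(\sqrt{(m+n)/T})$ after $O(m+n)$ samples. The noise sequences must be subGaussian, but they may be non-Gaussian and nonstationary. Neither invertibility nor controllability is needed.
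2. **Typical systems (Theorem 2).** Suppose that the state covariance is well conditioned and that $A$ has no approximate eigenvalue of multiplicity above $n/6$. Then the condition holds with dimension-free constants for homogeneous networks, and for all but an exponentially small fraction of sensor orientations.
3. **Sharp threshold (Theorem 3).** Identification can be impossible at $\mu=1/2$. For reversible autonomous systems with distinct eigenvalues, the condition is equivalent to identifiability.
4. **Need for independence (Theorem 4).** If the noise may be correlated in both space and time and the input power is bounded, then $e^{\Omega(n/m)}$ samples are needed near every stable system.

The noise model of [1] allows correlation across sensors, so neither model contains the other.

Our estimator completes the diagonal blocks of a non-symmetric low-rank Hankel matrix. Its starting point is the argument of Anderson and Rubin [12], which splits the variables into disjoint groups. The threshold $1/2$ was found by Saunderson et al. [13] for exact recovery of positive semidefinite matrices. The noise-robust guarantees in [14], [15] require the coherence to be below a small constant divided by the condition number or by a power of the rank. Here the matrix is not symmetric, and its rank can be a third of its size. The new step is to split each sensor into random orthogonal *subspaces*, so that it serves as both a regressor and an instrument. This is related to paving by free projections [16], and we analyze it with an inequality of Haagerup and Thorbjørnsen [17].

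*Notations.* The symbols $c,c_0,c_1,\dots$ denote positive absolute constants, which $\lesssim$ hides. The notation $O(\cdot)$ also hides the constants in the assumptions. We write $\|M\|$ for the operator norm, $\sigma_r(M)$ for the $r$-th largest singular value, $M^\dagger$ for the pseudoinverse and $[M]_r$ for the rank-$r$ truncated SVD. The matrix $\mathrm{off}(M)$ is $M$ with its diagonal set to zero. A random vector $\xi$ is $\psi$-subGaussian if $\mathbb E e^{\langle a,\xi\rangle}\le e^{\psi\|a\|^2/2}$ for all $a$.

## II. Problem Setup & Preliminary

### A. System Model & Learning Objective

In (1), let $x_0=0$, and let $u_t\sim\mathcal N(0,\Sigma_u)$ and $w_t\sim\mathcal N(0,\Sigma_w)$ be independent i.i.d. sequences. We assume $\phi_u:=\lambda_{\min}(\Sigma_u)>0$. Autonomous systems correspond to $B=0$. Sensor $i$ reports the $i$-th entry of $\hat x_t$. The goal is to estimate $A$ and $B$ in operator norm from one trajectory of $(u_t,\hat x_t)$.

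### B. Assumptions

Let $\Sigma=B\Sigma_uB^\top+\Sigma_w$, and let $\Gamma=\sum_{t\ge0}A^t\Sigma (A^t)^\top$ be the stationary state covariance.

**Assumption 1.** There are $\psi_A\ge1$, $\rho_A\in(0,1)$ and $\phi>0$ such that $\|A^t\|\le\psi_A\rho_A^t$ for all $t\ge0$ and $\Gamma\succeq\phi I$. We set $\tau=\psi_A/(1-\rho_A)$.

The covariance $\Gamma$ is nonsingular if $\Sigma_w\succ0$ or if $(A,B)$ is controllable.

**Assumption 2.** The $n$ sequences $(\eta_{t,i})_{t\ge0}$ are independent of each other and of $(u,w)$. Every finite segment of each sequence is a $\psi_\eta$-subGaussian vector.

For stationary Gaussian noise, this says only that each sensor's spectral density is bounded by $\psi_\eta$.

The last assumption says that no sensor dominates. Fix a window length $L$, and let $O_i(A)\in\mathbb R^{L\times n}$ have rows $e_i^\top A^a$ for $a=0,\dots,L-1$. Thus $O_i(A)x$ is the free response from $x$ as seen by sensor $i$. Define
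$$\mathcal U_L(A)=\{(O_1(A)x,\dots,O_n(A)x):x\in\mathbb R^n\}\subset(\mathbb R^L)^n .$$

**Definition 1.** A subspace $\mathcal U\subset(\mathbb R^L)^n$ is *$(\mu,\kappa)$-shared* if there are $L\times L$ matrices $F_i$ with $\kappa^{-1}I\preceq F_i\preceq I$ such that
$$z_i^\top F_iz_i\le\mu\sum_{j=1}^n z_j^\top F_jz_j\qquad\text{for all } z\in\mathcal U\text{ and all } i .$$

Let $\bar A=\Gamma A^\top\Gamma^{-1}$ be the state matrix of the time-reversed stationary process.

**Assumption 3.** Both $\mathcal U_L(A)$ and $\mathcal U_L(\bar A)$ are $(\mu,\kappa)$-shared for some $\mu<1/2$. Increasing $\mu$ if necessary, we take $\mu\geq1/4$ and set $\Delta=1-2\mu$.

The estimator will not need to know the weights $F_i$.

**Example 1.** Let $A$ be $0.8$ times a cyclic shift, as in the simulations of [1]. Let $n\ge3$, and let $\Sigma$ be diagonal with $I\preceq\Sigma\preceq2I$. Then $\Gamma$ is diagonal, so $A$ and $\bar A$ are both weighted cyclic shifts. For $L=3$, each sensor sees three coordinates of $x$, and each coordinate is seen by three sensors. Diagonal matrices $F_i$ that undo the weights give $\mu=1/3$ with an absolute constant $\kappa$.

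### C. Why the Existing Estimators Fail

Let $R_k=A^k\Gamma$, so that $A=R_1R_0^{-1}$. Suppose for illustration that the noise is stationary with lag-$k$ covariance $\Xi_k$. The population value of the IV estimator of $A$ in [1] is $(R_2+\Xi_2)(R_1+\Xi_1)^{-1}$. That of the BC estimator, even with $\Xi_0$ known, is $(R_1+\Xi_1)R_0^{-1}$. In general neither equals $A$.

Under Assumption 2 each $\Xi_k$ is diagonal, so the data still reveal $\mathrm{off}(R_k)$. Arrange the covariances in a matrix $H=[H_{ij}]_{i,j\le n}$ with $L\times L$ blocks, where
$$(H_{ij})_{ab}=(R_{a+b})_{ij},\qquad 0\le a,b<L .$$
Since $\Gamma(\bar A^b)^\top=A^b\Gamma$, we have
$$H_{ij}=O_i(A)\,\Gamma\,O_j(\bar A)^\top .\tag{2}$$
Hence $H$ has rank $n$, column space $\mathcal U_L(A)$ and row space $\mathcal U_L(\bar A)$. The task is to recover its diagonal blocks.

## III. The Cross-Sensor Instrumental Variable Estimator

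### A. The Estimator and Its Design Rationale

Suppose that $S$ and $S'$ are disjoint sets of sensors that avoid $i$, and that $H_{SS'}$ has rank $n$. Then $H_{ii}=H_{iS'}H_{SS'}^\dagger H_{Si}$, as in [12]. This is an IV formula with regressors $S$ and instruments $S'$.

Such sets need not exist, even under Assumption 3. Take $n=7$ and $A=\bar A$ with distinct eigenvalues, and let the eigenvectors be the incidence vectors of the lines of the Fano plane. Assumption 3 holds by Theorem 3(b) below. However, $S$ and $S'$ would both have to meet every line, and no two disjoint sets do.

We therefore give each sensor a copy of $\mathbb C^D$ and split that space. Choose an integer $q$ and set
$$h=\lceil1/\Delta\rceil,\qquad d=hq,\qquad D=(2h+1)q .$$
For each sensor, draw an independent Haar unitary matrix of size $D$. Let $P_i$ be its first $d$ columns, $Q_i$ its next $d$ columns and $v_i$ its last column. Then
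$$P_i^*Q_i=0,\qquad v_i^*Q_i=0,\qquad P_i^*v_i=0 .\tag{3}$$

From a trajectory of length $T+2L$, compute
$$\hat R_k=\frac1T\sum_{t=0}^{T-1}\hat x_{t+k}\hat x_t^\top,\qquad 0\le k\le2L-2 .$$
Build $\hat H$ from the matrices $\mathrm{off}(\hat R_k)$ in the way that $H$ is built from the $R_k$. Form the block matrices
$$\hat M=[\hat H_{ij}\otimes P_i^*Q_j],\qquad \hat M_1=[\hat H_{ij}\otimes v_i^*Q_j],\qquad \hat M_2=[\hat H_{ij}\otimes P_i^*v_j].$$
By (3), the missing diagonal blocks would not contribute to any of them. The IV step is
$$\hat N=\operatorname{Re}\big(\hat M_1\,[\hat M]_{nD}^\dagger\,\hat M_2\big).$$

The diagonal block $\hat N_{ii}$ estimates $H_{ii}$, and we use it to compensate the bias. For $k=0,1$, let $\tilde R_k$ be $\hat R_k$ with its $i$-th diagonal entry replaced by $(\hat N_{ii})_{k0}$ for every $i$. The estimator is
$$\boxed{\ \hat A=\tilde R_1\tilde R_0^{-1},\qquad \hat B=\Big(\sum_{t=0}^{T-1}\hat x_{t+1}u_t^\top\Big)\Big(\sum_{t=0}^{T-1}u_tu_t^\top\Big)^{-1}.\ }$$

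### B. Theoretical Guarantee

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and let $\delta\in(0,1)$. Define*
$$\psi=\tau^2\|\Sigma\|+\psi_\eta,\qquad \kappa_1=\frac{\psi}{\phi}\cdot\frac{\kappa L}{(1-2\mu)^2},\qquad s=m+n+\log\frac L\delta .$$
*There are absolute constants $c_0,c_1,c_2$ such that, if*
$$q\ge c_0\Delta^{-4}\log\frac{n}{\Delta\delta}\qquad\text{and}\qquad T\ge c_2\max\{\kappa_1^2s,\ \tau^4\},\tag{4}$$
*then with probability at least $1-\delta$,*
$$\|\hat A-A\|\le c_1\psi_A\kappa_1\sqrt{\frac sT},\qquad \|\hat B-B\|\le c_1\sqrt{\frac{\psi}{\phi_u}}\sqrt{\frac sT}.$$

The estimator takes only $L$, $\delta$ and a lower bound on $\Delta$ as parameters. Apart from sample covariances, its main cost is one SVD of size $nLd$, where $d\lesssim\Delta^{-5}\log(n/\Delta\delta)$ suffices.

**Remark 1 (Optimality).** Fix a system as in Theorem 1 with $\Sigma_w\succeq I$. Perturb $[A\ B]$ by $\epsilon e_1z^\top$, where $z$ ranges over $e^{\Omega(m+n)}$ unit vectors that are $1/2$-separated. For small $\epsilon$, the matrices $\Gamma$ and $\bar A$ and the two subspaces in Assumption 3 move by $O(\epsilon)$. The assumptions therefore persist with slightly worse constants. Even the noise-free trajectories have Kullback–Leibler divergence $O(T\epsilon^2)$ from the unperturbed one. By Fano's inequality, accuracy $\epsilon/5$ requires $T=\Omega((m+n)/\epsilon^2)$, as in [2].

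### C. Proofs for Theorem 1

We factor the population matrices (*Step 1*) and show that the random split keeps the factors well conditioned (*Step 2*). We then bound the error of $\hat N$ (*Step 3*) and of $\hat A$ (*Step 4*). The lemmas are proved in Appendix I.

*Step 1: Factorization.* Let $H=U\Lambda V^\top$ be a compact SVD, and let $U_i,V_i\in\mathbb R^{L\times n}$ be the row blocks of $U$ and $V$. Since $\Gamma$ is a submatrix of $H$, we have $\sigma_n(\Lambda)\ge\phi$.

Define the block-diagonal isometries
$$\mathcal P=\operatorname{diag}(I_L\otimes P_i),\qquad \mathcal Q=\operatorname{diag}(I_L\otimes Q_i),\qquad\mathcal V=\operatorname{diag}(I_L\otimes v_i),$$
and put
$$U_P=\mathcal P^*(U\otimes I_D),\quad V_Q=\mathcal Q^*(V\otimes I_D),\quad U_v=\mathcal V^*(U\otimes I_D),\quad V_v=\mathcal V^*(V\otimes I_D).$$
Let $M,M_1,M_2$ be defined like $\hat M,\hat M_1,\hat M_2$ with $H$ in place of $\hat H$. Then
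$$M=U_P(\Lambda\otimes I_D)V_Q^*,\qquad M_1=U_v(\Lambda\otimes I_D)V_Q^*,\qquad M_2=U_P(\Lambda\otimes I_D)V_v^* .\tag{5}$$

*Step 2: Conditioning of the split.* The condition $\mu<1/2$ enters through the following lemma.

**Lemma 1.** *Let $W_1,\dots,W_n$ be $n\times n$ matrices with $0\preceq W_i\preceq\mu I$ and $\sum_iW_i=I$. Let $\Pi_i$ be independent, uniformly distributed orthogonal projections of rank $d$ in $\mathbb C^D$. If $q$ satisfies (4), then with probability at least $1-\delta/4$,*
$$\sum_iW_i\otimes\Pi_i\succeq\lambda I,\qquad\lambda:=\Delta^2/7000 .$$

By (2), the range of $U$ is $\mathcal U_L(A)$. Let $F_i$ be its weights, and let $W=\sum_iU_i^\top F_iU_i\succeq\kappa^{-1}I$. Assumption 3 says that $U_i^\top F_iU_i\preceq\mu W$. Applying Lemma 1 to $W_i=W^{-1/2}U_i^\top F_iU_iW^{-1/2}$ gives
$$U_P^*U_P=\sum_iU_i^\top U_i\otimes P_iP_i^*\succeq\sum_iU_i^\top F_iU_i\otimes P_iP_i^*\succeq\lambda W\otimes I_D\succeq\frac\lambda\kappa I .$$
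The same argument applies to $V_Q$. Thus, with probability at least $1-\delta/2$, both $U_P$ and $V_Q$ are injective, and their pseudoinverses have norm at most $\beta:=\sqrt{\kappa/\lambda}$.

Set $J=U_vU_P^\dagger$ and $K=(V_vV_Q^\dagger)^*$. Since $U_v$ and $V_v$ are contractions, (5) gives
$$M_1=JM,\quad M_2=MK,\quad \|J\|,\|K\|\le\beta,\quad \operatorname{rank}M=nD,\quad\sigma_{nD}(M)\ge\phi/\beta^2 .\tag{6}$$
It also gives
$$M_1M^\dagger M_2=JMK=U_v(\Lambda\otimes I_D)V_v^*=\big[(v_i^*v_j)H_{ij}\big]_{i,j}.\tag{7}$$
The diagonal blocks of (7) are exactly the missing blocks $H_{ii}$.

*Step 3: Error of the IV step.*

**Lemma 2.** *Under Assumptions 1–2 and (4), the following hold with probability at least $1-\delta/2$:*
$$\max_{k\le2L-2}\|\mathrm{off}(\hat R_k-R_k)\|\le c\psi\sqrt{s/T},\qquad \|\hat B-B\|\le c\sqrt{\psi/\phi_u}\sqrt{s/T}.$$

Let $E$ be $\hat H-H$ with its diagonal blocks set to zero. After reordering rows and columns, $E$ is the $L\times L$ array of the matrices $\mathrm{off}(\hat R_{a+b}-R_{a+b})$. Hence
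$$\|E\|\le\varepsilon:=cL\psi\sqrt{s/T}.$$
By (3), $\hat M-M=\mathcal P^*(E\otimes I_D)\mathcal Q$, so $\|\hat M-M\|\le\varepsilon$. In the same way, $\|\hat M_1-M_1\|\le\varepsilon$ and $\|\hat M_2-M_2\|\le\varepsilon$. Since $\beta^2\varepsilon/\phi\lesssim\kappa_1\sqrt{s/T}$, condition (4) with $c_2$ large enough ensures
$$24\beta^2\varepsilon\le\phi .\tag{8}$$

**Lemma 3.** *Let $M$ have rank $r$, and let $\|J\|,\|K\|\le\beta$ with $\beta\ge1$. Suppose that $\hat M,\hat M_1,\hat M_2$ are within $\varepsilon$ of $M,JM,MK$ respectively, where $0<\varepsilon\le\sigma_r(M)/4$. Then*
$$\big\|\hat M_1[\hat M]_r^\dagger\hat M_2-JMK\big\|\le11\beta^2\varepsilon .$$

By (6) and (8), the lemma applies with $r=nD$. By (7), it gives $\|\hat N_{ii}-H_{ii}\|\le11\beta^2\varepsilon$ for every $i$.

*Step 4: Error of $\hat A$.* For $k=0,1$, the off-diagonal part of $\tilde R_k-R_k$ has norm at most $\varepsilon$. Its diagonal entries have magnitude at most $11\beta^2\varepsilon$. So $\|\tilde R_k-R_k\|\le12\beta^2\varepsilon$, and (8) gives $\|\tilde R_0^{-1}\|\le2/\phi$. Since $R_1=AR_0$,
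$$\|\hat A-A\|=\big\|\big((\tilde R_1-R_1)-A(\tilde R_0-R_0)\big)\tilde R_0^{-1}\big\|\le\frac{48\psi_A\beta^2\varepsilon}{\phi}\lesssim\psi_A\kappa_1\sqrt{\frac sT}.$$
A union bound over the events of Step 2 and Lemma 2 completes the proof. ∎

## IV. Systems without a Dominant Sensor

Theorem 1 gives a sample complexity linear in $m+n$ when its constants do not grow with the dimension. The next result shows that $L$, $\kappa$ and $\mu$ typically do not.

**Theorem 2.** *Suppose that Assumption 1 holds, and let $\chi=\|\Gamma\|/\phi$. Suppose also that, for some $\gamma\in(0,1]$,*
$$A-zI\ \text{ has at most } n/6 \text{ singular values below }\gamma,\quad\text{for every }z\in\mathbb C.\tag{9}$$
*Then Assumption 3 holds with $L=3$, $\mu=0.45$ and $\kappa=(2\psi_A\chi/\gamma)^{c}$ in each of the following cases.*

*(a) The matrices $A$ and $\Gamma$ commute with a transitive group of permutation matrices.*

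*(b) The system is replaced by $(\Omega A\Omega^\top,\Omega B,\Omega\Sigma_w\Omega^\top)$, where $\Omega$ is a Haar orthogonal matrix. In this case the conclusion holds with probability at least $1-ce^{-n/c}$.*

For normal $A$, condition (9) says that no open disc of radius $\gamma$ contains more than a sixth of the eigenvalues. Case (a) thus covers damped nearest-neighbor diffusion on a large ring with homogeneous process noise, even when $A$ is singular.

Case (b) covers dense random networks. Let $A$ have i.i.d. $\mathcal N(0,\rho^2/n)$ entries with fixed $\rho\in(0,1/2)$, and let $\Sigma=I$. This law is rotation invariant. With probability tending to one, $\|A\|$ is bounded away from $1$, and (9) holds with a constant $\gamma$ by [18, Lemma 4.11] applied on a finite net of $z$.

In both examples, $O((m+n)/\epsilon^2)$ samples give accuracy $\epsilon$ under any noise satisfying Assumption 2. Theorem 2 is proved in Appendix II.

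## V. Fundamental Limits

### A. The Threshold Is Sharp

Call $A$ *identifiable* if, for every noise law satisfying Assumption 2, no model that satisfies Assumptions 1–2 and has a different state matrix produces the same data distribution. Call the system *reversible* if $\bar A=A$. For example, it is reversible if $A$ is symmetric and $\Sigma=I$.

**Theorem 3.** *Suppose that Assumption 1 holds.*

*(a) Assumption 3 implies that $A$ is identifiable.*

*(b) Suppose that $A$ has distinct eigenvalues, and that every eigenvector of $A$ and of $\bar A$ has at least $\nu$ nonzero entries. Then $\mathcal U_n(A)$ and $\mathcal U_n(\bar A)$ are $(1/\nu,\kappa)$-shared for some finite $\kappa$.*

*(c) Suppose that the system is autonomous and reversible, and that some eigenvector of $A$ has at most two nonzero entries. Then $A$ is not identifiable.*

*(d) There are two models with different state matrices and the same data distribution that both satisfy Assumptions 1–3, except that $\mu=1/2$.*

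Consequently, for an autonomous reversible system with distinct eigenvalues, the following are equivalent:

- $A$ is identifiable.
- Every eigenvector of $A$ has at least three nonzero entries.
- Assumption 3 holds for some $L$, $\kappa$ and $\mu<1/2$.

Within this class, the estimator with $L=n$ and $\Delta=1/3$ converges at rate $T^{-1/2}$ on every identifiable system. The constant depends on the system.

### B. Independence Cannot Be Dropped

**Theorem 4.** *Consider any system that satisfies Assumption 1, with $m\ge1$ and i.i.d. noise $\eta_t\sim\mathcal N(0,I)$. Let*
$$\bar\rho=\frac{1+\rho_A}2,\qquad \epsilon_0=\frac1{12\tau^3\max\{\|\Sigma_w\|,1\}}.$$
*There is a second model with the same $B,\Sigma_u,\Sigma_w$ and the following properties. Its state matrix $A'$ is stable, with $\|A'-A\|=\epsilon_0$. Its observation noise is Gaussian and independent of $(u,w)$, with space-time covariance between $\frac12I$ and $\frac32I$. The two laws of the data up to time $T$ satisfy*
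$$\mathrm{KL}\le4\tau^2\operatorname{tr}(B\Sigma_uB^\top)\,T\,\bar\rho^{\,2n/m}.$$

By Pinsker's inequality, an estimator with error below $\epsilon_0/2$ with probability $3/4$ on both models needs
$$T\ge\frac{\bar\rho^{-2n/m}}{8\tau^2\operatorname{tr}(B\Sigma_uB^\top)}.$$
In Example 1 with one input, independence across sensors therefore reduces the sample complexity from $e^{\Omega(n)}$ to $O(n)$. Theorems 3 and 4 are proved in Appendix III.

## VI. Conclusion

For stable systems with nonsingular state covariance and independent subGaussian sensors, time correlation in the observation noise does not change the rate $\sqrt{(m+n)/T}$, provided that Assumption 3 holds. The threshold $1/2$ in that assumption is sharp. We have not optimized the dependence on $L$, $\kappa$ and $1-2\mu$, and we have not shown that Assumption 3 is necessary outside the class described in Section V-A. Marginally stable systems also remain open.

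## References

[1] Y. Zhang, X. Zhang, J. Liu and N. Li, "Error-in-variables methods for efficient system identification with finite-sample guarantees," arXiv:2504.09057, 2025.

[2] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," *COLT*, 2018.

[3] T. Sarkar and A. Rakhlin, "Near optimal finite time identification of arbitrary linear dynamical systems," *ICML*, 2019.

[4] S. Oymak and N. Ozay, "Non-asymptotic identification of LTI systems from a single trajectory," *ACC*, 2019.

[5] M. Simchowitz, R. Boczar and B. Recht, "Learning linear dynamical systems with semi-parametric least squares," *COLT*, 2019.

[6] S. Sun, J. Li and Y. Mo, "Finite sample performance analysis of MIMO systems identification," arXiv preprint, 2023.

[7] T. Söderström, "Errors-in-variables methods in system identification," *Automatica*, vol. 43, 2007.

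[8] B. D. O. Anderson and M. Deistler, "Identifiability in dynamic errors-in-variables models," *J. Time Series Anal.*, vol. 5, 1984.

[9] W. Scherrer and M. Deistler, "A structure theory for linear dynamic errors-in-variables models," *SIAM J. Control Optim.*, vol. 36, 1998.

[10] C. Heaton and V. Solo, "Identification of causal factor models of stationary time series," *Econometrics J.*, vol. 7, 2004.

[11] A. Dankers, P. Van den Hof, X. Bombois and P. Heuberger, "Errors-in-variables identification in dynamic networks: Consistency results for an instrumental variable approach," *Automatica*, vol. 62, 2015.

[12] T. W. Anderson and H. Rubin, "Statistical inference in factor analysis," *Proc. Third Berkeley Symp.*, 1956.

[13] J. Saunderson, V. Chandrasekaran, P. A. Parrilo and A. S. Willsky, "Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting," *SIAM J. Matrix Anal. Appl.*, vol. 33, 2012.

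[14] A. R. Zhang, T. T. Cai and Y. Wu, "Heteroskedastic PCA: Algorithm, optimality, and applications," *Ann. Statist.*, vol. 50, 2022.

[15] Y. Zhou and Y. Chen, "Deflated HeteroPCA: Overcoming the curse of ill-conditioning in heteroskedastic PCA," arXiv:2303.06198.

[16] S. Popa and S. Vaes, "On the optimal paving over MASAs in von Neumann algebras," *Contemp. Math.*, vol. 671, 2016.

[17] U. Haagerup and S. Thorbjørnsen, "Random matrices and K-theory for exact C*-algebras," *Doc. Math.*, vol. 4, pp. 341–450, 1999.

[18] C. Bordenave and D. Chafaï, "Around the circular law," *Probab. Surveys*, vol. 9, 2012.

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[20] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.

## Appendix I. Proofs for Section III

### Proof of Lemma 1

We use the following result.

**Fact** ([17, Theorem 8.1]). *Let $a_1,\dots,a_r$ be matrices with $\sum_ja_j^*a_j=\theta I$ and $\sum_ja_ja_j^*=I$, where $\theta\ge1$. Let $Y_j$ be independent $q\times q$ matrices with i.i.d. centered circular complex Gaussian entries of variance $1/q$. Then $S=\sum_ja_j\otimes Y_j$ satisfies*
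$$\mathbb E\,e^{-tS^*S}\preceq\exp\big(-(\sqrt\theta-1)^2t+(\theta+1)^2t^2/q\big)I\qquad\text{for }0\le t\le \frac q{2\theta}.$$

Take $\theta=(2h+2)/(2h+1)$ and $\omega=(\sqrt\theta-1)^2$. Since $\Delta\le1/2$ and $1/\Delta\le h\le1/\Delta+1$, we have
$$h\ge2,\qquad\theta\le\frac65,\qquad\omega\ge\frac{\Delta^2}{64},\qquad\mu\le\frac h{2h+2}.$$

Let $G_i\in\mathbb C^{d\times D}$ be independent matrices with i.i.d. complex Gaussian entries of variance $1/q$. We may take $\Pi_i$ to be the projection onto the range of $G_i^*$. Write $G_i=\sum_{k,l}E_{kl}\otimes Y_{ikl}$, where the $E_{kl}$ are the $h\times(2h+1)$ matrix units and the $Y_{ikl}$ are $q\times q$. Define
$$a_{ikl}=\sqrt{\theta/h}\;e_i\otimes W_i^{1/2}\otimes E_{kl},\qquad S_0=\sum_{i,k,l}a_{ikl}\otimes Y_{ikl}.$$
Direct calculation gives
$$S_0^*S_0=\frac\theta h\sum_iW_i\otimes G_i^*G_i,\qquad\sum a_{ikl}^*a_{ikl}=\theta I,\qquad\sum a_{ikl}a_{ikl}^*=\frac{2h+2}h\operatorname{diag}(W_i)\otimes I_h\preceq I .$$

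We next enlarge the family so that the last relation becomes an equality. Append at least one zero row to the $a_{ikl}$, so that their number of rows $N$ is a multiple of $2h+2$ and $N\le4n^2h$. Let $Z=I_N-\sum a_{ikl}a_{ikl}^*\succeq0$. Then
$$N_1:=\operatorname{tr}(Z)/\theta=N/\theta-n(2h+1)$$
is a positive integer. Add $N_1$ new orthonormal vectors $f_l$ to the domain, and let the $a_{ikl}$ vanish on them. Add the coefficients $N_1^{-1/2}Z^{1/2}e_jf_l^*$ for $j\le N$ and $l\le N_1$.

The new coefficients contribute $Z$ to $\sum aa^*$ and $\theta\sum_lf_lf_l^*$ to $\sum a^*a$. So the enlarged family satisfies the hypotheses of the Fact. Its matrix $S$ has at most $Nq$ columns and contains the padded $S_0$ as a block of columns. Therefore $\lambda_{\min}(S_0^*S_0)\ge\lambda_{\min}(S^*S)$.

Markov's inequality with $t=\omega q/20$ and $(\theta+1)^2\le5$ gives
$$\mathbb P\big(\lambda_{\min}(S^*S)\le\omega/2\big)\le e^{t\omega/2}\,\mathbb E\operatorname{tr}e^{-tS^*S}\le Nq\,e^{-\omega^2q/80}.$$
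The standard Gaussian norm bound, applied to real and imaginary parts, shows that $\|G_i\|^2\le18(2h+1)$ for all $i$, except with probability $2ne^{-D/2}$. By (4), these two failure probabilities sum to at most $\delta/4$.

Outside the two failure events, $G_i^*G_i\preceq18(2h+1)\Pi_i$, and so
$$\sum_iW_i\otimes\Pi_i\succeq\frac{h}{18\theta(2h+1)}\cdot\frac\omega2\,I\succeq\frac\omega{108}I\succeq\frac{\Delta^2}{7000}I .\qquad∎$$

### Proof of Lemma 2

Let $\xi,\zeta\in\mathbb R^T$ be $1$-subGaussian, and suppose that they are either independent or jointly Gaussian. Then
$$\mathbb E\exp\big(\alpha(\langle\xi,\zeta\rangle-\mathbb E\langle\xi,\zeta\rangle)\big)\le e^{c\alpha^2T}\qquad\text{for }|\alpha|\le1/c.\tag{10}$$
In the independent case, take an independent standard Gaussian vector $g$. Then
$$\mathbb Ee^{\alpha\langle\xi,\zeta\rangle}\le\mathbb Ee^{\alpha^2\|\zeta\|^2/2}=\mathbb Ee^{\alpha\langle g,\zeta\rangle}\le\mathbb Ee^{\alpha^2\|g\|^2/2}=(1-\alpha^2)^{-T/2}.$$
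In the Gaussian case, $\langle\xi,\zeta\rangle$ is a quadratic form in a standard Gaussian vector. Its symmetric matrix has norm at most $1$ and rank at most $2T$, so (10) follows by diagonalization.

Fix unit vectors $a,b$ and a lag $k$. Convolution with $(A^t)_{t\geq0}$ has $\ell_2$ gain at most $\tau$, so $(a^\top x_{t+k})_{t<T}$ is $\psi$-subGaussian. By Assumption 2, so is $(\sum_{i\in S}a_i\eta_{t+k,i})_{t<T}$ for every set $S$ of sensors. After division by $\psi$, (10) therefore applies to $a^\top Xb$ for each of
$$X=\sum_tx_{t+k}x_t^\top,\qquad X=\sum_tx_{t+k}\eta_t^\top,\qquad X=\sum_t\eta_{t+k}x_t^\top .$$

For the remaining term we use decoupling [19]. If $S$ is a uniformly random set of sensors, then
$$a^\top\mathrm{off}\Big(\sum_t\eta_{t+k}\eta_t^\top\Big)b=4\,\mathbb E_S\sum_t\Big(\sum_{i\in S}a_i\eta_{t+k,i}\Big)\Big(\sum_{j\notin S}b_j\eta_{t,j}\Big).$$
For fixed $S$, the two factors are independent centered sequences. By Jensen's inequality, (10) holds for this term too, with a larger constant.

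Apply Chernoff's bound, and take a union bound over $k$ and over $1/4$-nets for $a$ and $b$. Since $\kappa_1\ge1$, (4) gives $T\ge c_2s$. So with probability at least $1-\delta/4$, all four matrices are within $c\psi\sqrt{Ts}$ of their means.

Only the first matrix has a nonzero mean, and
$$\mathbb Ex_{t+k}x_t^\top=R_k-A^{k+t}\Gamma(A^t)^\top .$$
The resulting bias in $\hat R_k$ is at most $\tau^2\|\Gamma\|/T\le\psi/\sqrt T$, because $T\ge\tau^4$. Together with $\|\mathrm{off}(X)\|\le2\|X\|$, this proves the first claim.

For the second claim, let $\tilde u_t=\Sigma_u^{-1/2}u_t$. Then
$$\hat B-B=\Big(\sum_t(x_{t+1}-Bu_t)\tilde u_t^\top+\sum_t\eta_{t+1}\tilde u_t^\top\Big)\Big(\sum_t\tilde u_t\tilde u_t^\top\Big)^{-1}\Sigma_u^{-1/2}.$$
The first two sums have mean zero. The sequence $(a^\top(x_{t+1}-Bu_t))_t$ is $4\psi$-subGaussian and jointly Gaussian with $\tilde u$. The same net argument shows, with probability at least $1-\delta/4$, that both sums have norm at most $c\sqrt{\psi Ts}$ and that $\sum_t\tilde u_t\tilde u_t^\top\succeq\frac T2I$. ∎

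### Proof of Lemma 3

Let $X=[\hat M]_r$. Weyl's inequality gives $\|X-M\|\le2\varepsilon$ and $\|X^\dagger\|\le1/(3\varepsilon)$. The matrices $E_1=\hat M_1-JX$ and $E_2=\hat M_2-XK$ have norm at most $3\beta\varepsilon$. Using $XX^\dagger X=X$,
$$\hat M_1X^\dagger\hat M_2-JMK=J(X-M)K+E_1X^\dagger XK+JXX^\dagger E_2+E_1X^\dagger E_2 .$$
The first term has norm at most $2\beta^2\varepsilon$. Each of the other three has norm at most $3\beta^2\varepsilon$. ∎

## Appendix II. Proof of Theorem 2

We first find one weight $F$ for which the sharing condition holds on average over the sensors. The log-determinant argument follows the scaling method of [20]. We then pass from the average to each sensor.

Let $X$ be $A$ or $\bar A$, and write $O_i=O_i(X)$. Since $\bar A-zI=\Gamma(A-zI)^\top\Gamma^{-1}$, in both cases $\|X\|\le b:=\psi_A\chi$, and $X$ satisfies (9) with $\gamma_0=\gamma/\chi$.

*Step 1: Quadratic polynomials in $X$.* Let $p$ be a real polynomial of degree at most two whose coefficient vector has norm one. Factor it over $\mathbb C$ as
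$$p(z)=p_*\prod_{j=1}^2(\alpha_jz-\beta_j),\qquad|\alpha_j|^2+|\beta_j|^2=1 .$$
Young's convolution inequality gives $|p_*|\ge1/\sqrt2$.

If $|\alpha_j|\ge1/(4b)$, then $\alpha_jX-\beta_jI$ has at most $n/6$ singular values below $\gamma_0/(4b)$. Otherwise all its singular values exceed $1/2$. So each factor is bounded below by $\gamma_0/(4b)$ on a subspace of codimension at most $n/6$. It follows that $p(X)$ has at most $n/3$ singular values below $\gamma_1:=\gamma_0^2/(23b^2)$.

*Step 2: Choice of the weight.* For $3\times3$ matrices $0\prec F\preceq I$, define
$$W(F)=\sum_iO_i^\top FO_i,\qquad f(F)=\frac25\log\det F-\frac1n\log\det W(F).$$
Since $f(\alpha F)=f(F)+\frac15\log\alpha$, it suffices to maximize $f$ over $\|F\|=1$.

For such $F$, let $t=\lambda_{\min}(F)$, and view a top unit eigenvector as a polynomial $p$. Then $W(F)\succeq p(X)^\top p(X)$ and $W(F)\succeq tI$. By Step 1,
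$$f(F)\le\frac25\log t-\frac13\log t-2\log\gamma_1=\frac1{15}\log t-2\log\gamma_1 .$$
On the other hand, $f(I)\ge-\log(3b^4)$. Hence the maximum is attained, at some $F$ with
$$\lambda_{\min}(F)\ge\big(\gamma_1^2/(3b^4)\big)^{15}\ge1/\kappa .$$

Write $W=W(F)$. For any $y$, the matrix $F-\alpha yy^\top$ is feasible for small $\alpha>0$. The derivative of $f$ in this direction is nonpositive, which gives $\frac1n\sum_iO_iW^{-1}O_i^\top\preceq\frac25F^{-1}$. Equivalently,
$$\frac1n\sum_i\Psi_i\preceq\frac25I,\qquad\Psi_i:=F^{1/2}O_iW^{-1}O_i^\top F^{1/2}.\tag{11}$$

*Step 3: From the average to each sensor.* The required inequality $O_i^\top FO_i\preceq\mu W$ is equivalent to $\|\Psi_i\|\le\mu$. View the rows of $F^{1/2}$ as polynomials $p_k$. Then $W=\sum_kp_k(X)^\top p_k(X)$, and
$$(\Psi_i)_{kl}=e_i^\top N_{kl}e_i,\qquad N_{kl}:=p_k(X)W^{-1}p_l(X)^\top,\qquad\|N_{kl}\|\le1 .$$

In case (a), each $N_{kl}$ commutes with the group. So $\Psi_i$ does not depend on $i$, and (11) gives $\|\Psi_i\|\le2/5$.

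In case (b), keep the same $F$. The rotation replaces $N_{kl}$ by $\Omega N_{kl}\Omega^\top$. The function $y\mapsto y^\top N_{kl}y$ is $2$-Lipschitz on the unit sphere and has mean $\operatorname{tr}(N_{kl})/n$. Apply concentration on the sphere [19], with a union bound over $i,k,l$ and the two choices of $X$. With probability at least $1-ce^{-n/c}$, every entry of every $\Psi_i$ is within $1/60$ of its mean. Then (11) gives $\|\Psi_i\|\le2/5+3/60=0.45$. ∎

## Appendix III. Proofs for Section V

### Proof of Theorem 3

*(a)* Consider a second model with the same data distribution, and let $H'$ be its rank-$n$ matrix (2). Since $\mathrm{off}(\mathbb E\hat x_{t+k}\hat x_t^\top)\to\mathrm{off}(R_k)$ as $t\to\infty$, the matrices $H$ and $H'$ agree outside their diagonal blocks.

Fix unitaries for which (6) holds for $H$. By (3), $H'$ yields the same $M,M_1,M_2$. Since $M$ has rank $nD$, the factors $U'_P$ and $V'_Q$ in (5) for $H'$ are also injective. So (7) holds for both $H$ and $H'$, and their diagonal blocks agree. Thus the two models have the same $R_0$ and $R_1$, and hence the same state matrix.

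*(b)* Write $A=V\operatorname{diag}(\lambda_l)V^{-1}$ and $\xi=V^{-1}x$. Let $Z=[\lambda_l^a]_{a,l}$ be the invertible $n\times n$ Vandermonde matrix. Then $O_i(A)x=Z\,(V_{il}\xi_l)_l$.

Set $f_{il}=|V_{il}|^{-2}$ if $V_{il}\ne0$, and $f_{il}=1$ otherwise. Let $F_i$ be the real part of $Z^{-*}\operatorname{diag}(f_{i1},\dots,f_{in})Z^{-1}$, which is positive definite. For the real vector $z_i=O_i(A)x$,
$$z_i^\top F_iz_i=\sum_{l:\,V_{il}\ne0}|\xi_l|^2\le\|\xi\|^2,\qquad\sum_jz_j^\top F_jz_j\ge\nu\|\xi\|^2 .$$
A common rescaling gives $F_i\preceq I$. The same argument applies to $\bar A$.

*(c)* Take $\eta_t\sim\mathcal N(0,I)$ i.i.d. Reversibility means that $\Gamma^{-1/2}A\Gamma^{1/2}$ is symmetric. So we can write
$$A=V\operatorname{diag}(\lambda_l)V^{-1},\qquad\Gamma=VV^\top,\qquad\Sigma_w=V\operatorname{diag}(1-\lambda_l^2)V^\top,$$
where $V$ is real and its first column $v$ is an eigenvector with the fewest nonzero entries.

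Then $x_t=V\xi_t$, and the coordinates of $\xi_t$ are independent scalar autoregressions started at zero. Let $\mathcal K(\lambda)$ be the covariance operator in time of such a process, with coefficient $\lambda$ and innovation variance $1-\lambda^2$. It is bounded on $\ell_2$ and norm-continuous in $\lambda\in(-1,1)$.

Suppose first that $v=v_1e_1$. Replace $\lambda_1$ by a nearby $\lambda_1'$, and give sensor 1 Gaussian noise with covariance $I+v_1^2(\mathcal K(\lambda_1)-\mathcal K(\lambda_1'))$. The state matrix changes.

Suppose next that $v=v_1e_1+v_2e_2$ with $v_1v_2\neq0$. Replace $v$ by $v'=\alpha v_1e_1+\alpha^{-1}v_2e_2$, where $\alpha\ne1$ is close to $1$. Since $v_1'v_2'=v_1v_2$, all covariances between different sensors are unchanged. Give sensor $i\in\{1,2\}$ Gaussian noise with covariance $I+(v_i^2-v_i'^2)\mathcal K(\lambda_1)$. The state matrix changes here too. Otherwise $v$ and $v'$ would lie in one eigenspace of $A$, and $e_1$ would be a sparser eigenvector.

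In both cases, define the new $\Sigma_w$ by the formula above. For a small enough change, $V$ remains invertible and the new noise covariances lie between $\frac12I$ and $\frac32I$. So the new model satisfies Assumptions 1–2. Both observed processes are centered Gaussian with the same covariance, so their laws coincide.

*(d)* Apply the construction in (c) to $A=\frac12\begin{bmatrix}0&1\\1&0\end{bmatrix}$, $B=0$, $\Sigma_w=I$. Both resulting systems are reversible and have distinct eigenvalues, and all their eigenvectors have two nonzero entries. Part (b) gives $\mu=1/2$ for both. ∎

### Proof of Theorem 4

Let $k=\lceil n/m\rceil-1$, so that $km<n$. Choose a unit vector $\ell$ orthogonal to the columns of $B,AB,\dots,A^{k-1}B$, and set $A'=A+\epsilon_0\ell\ell^\top$. By induction, $A'^jB=A^jB$ for all $j\le k$. Expanding the power of $A'$ and using $\epsilon_0\le1/(2\tau)$ gives
$$\|A'^j\|\le\psi_A(\rho_A+\psi_A\epsilon_0)^j\le\psi_A\bar\rho^{\,j}.$$

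Let $\mathcal G$ and $\mathcal G'$ be the operators on $\ell_2$ that map disturbance sequences to state sequences under $A$ and $A'$. Then
$$\|\mathcal G\|\le\tau,\qquad\|\mathcal G'\|\le2\tau,\qquad\mathcal G'-\mathcal G=\mathcal G'(A'-A)\mathcal G .$$
Hence the covariances $\mathcal C$ of $\mathcal Gw$ and $\mathcal C'$ of $\mathcal G'w$ satisfy
$$\|\mathcal C-\mathcal C'\|\le6\tau^3\|\Sigma_w\|\epsilon_0\le\tfrac12 .$$
Give the second model Gaussian observation noise with covariance $I+\mathcal C-\mathcal C'$.

Conditionally on the inputs, both observed processes are now Gaussian with covariance $I+\mathcal C\succeq I$. They differ only in their means, which are the responses to the inputs. Averaging over the inputs gives
$$\mathrm{KL}\le\frac T2\sum_{j>k}\big\|(A^j-A'^j)B\Sigma_u^{1/2}\big\|_F^2\le\frac{2T\psi_A^2\operatorname{tr}(B\Sigma_uB^\top)\,\bar\rho^{\,2(k+1)}}{1-\bar\rho^2}.$$
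The claim follows from $k+1\ge n/m$ and $\psi_A^2/(1-\bar\rho^2)\le2\tau^2$. ∎
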